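# Finding One Invariant Predictor: A Quadratic Barrier and P-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A graph surgery estimator predicts a target from an interventional distribution that is identifiable and unaffected by a specified distribution shift. Lee, Rahman and Kocaoglu proposed a polynomial-time search for one. We determine how far this search can be accelerated. If the causal graph has $m$ vertices and edges in total and the target has $d$ neighbors, we find an estimator, or report that none exists, in time $O((d+1)m\log^2 m)$. We then show that deciding existence can encode the evaluation of an arbitrary circuit on $d$ inputs. Consequently, time $O(m^{2-\varepsilon})$ would give an exponential speedup for satisfiability of general circuits, refuting the Strong Exponential Time Hypothesis. Deterministic time $m^2/(\log m)^{\omega(1)}$ would already prove $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$. The problem is $\mathsf P$-complete at maximum degree five and solvable in logarithmic space at maximum degree four. For monotone circuits, we prove unconditional lower bounds of nearly quadratic size and nearly linear depth. The quadratic barrier and the $\mathsf P$-completeness also hold for deciding whether a single effect $P(Y\mid do(X))$ is identifiable.

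## 1 INTRODUCTION

A predictor trained in one environment can fail in another because part of the data-generating process has changed. When the causal graph and the changing mechanisms are known, *graph surgery* [20] removes those mechanisms by a hypothetical intervention. The resulting predictor is invariant, and it can be learned if the interventional query is identifiable.

For example, suppose a disease $Y$ affects test results $H_1,\dots,H_d$. Each result also depends on a protocol $X$ that differs between hospitals. We would like to predict with $P(Y\mid do(X),H_i)$, but hidden confounding may make this query unidentifiable. Must we examine the whole graph again for every test? Can the examination of one test be parallelized?

The original search of [20] takes exponential time. Lee, Rahman and Kocaoglu [13] proposed ID4IP, which is based on the maximum ancestral confounded sets (MACS) of [19]. It computes up to $d+1$ such sets by alternately taking ancestors and c-components. On a graph with $n$ vertices and total size $m$, a direct implementation of this graphical stage costs $O((d+1)nm)$, which is cubic in $m$ in the worst case.

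One could hope for much less. Adjustment sets and front-door sets can be found in linear time [22, 23], and many other causal tasks reduce to reachability [24]. Known hardness results add something to the problem, such as intervention costs [2] or context-specific independences [21], or they seek invariance without a given graph [8]. To our knowledge, neither a superlinear conditional lower bound nor $\mathsf P$-hardness has been published for the problem of [13], or for nonparametric identifiability from a known graph. Our contributions are the following.

1. We give an exact criterion for the existence of a graph surgery estimator, and find one in time $O((d+1)m\log^2m)$.
2. We show that the exponent is optimal for every polynomial relation between $d$ and $m$, unless satisfiability of unrestricted Boolean circuits has an exponential speedup. This assumption is implied by the Strong Exponential Time Hypothesis (SETH) [11].
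3. We prove that existence is $\mathsf P$-complete at maximum degree five. It is in $\mathsf L$ at degree four, and in $\mathsf{NL}$ on all graphs if the predictor may only condition.
4. For monotone circuits, we prove lower bounds of $\Omega(m^2/\log^4m)$ on size and $\Omega(m/\log^4m)$ on depth, with no complexity assumption.

All the lower bounds come from one construction, in which a MACS evaluates a circuit. The construction also applies to identifiability with one treatment and one outcome.

Several tools around it are borrowed. Circuit evaluation by vertex deletion appears in [4], for high-degree subgraphs. Splitting the variables of a satisfiability instance follows [25], and deriving circuit lower bounds from logarithmic savings follows [1, 26]. Dynamic connectivity was applied to the related common connected components problem in [6]. The hard monotone functions come from [3] and [5].

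## 2 BACKGROUND

We consider structural causal models with finite-valued observed variables $\mathbf V$ and a positive training distribution $P(\mathbf V)$. A query is *identifiable* if the graph and $P(\mathbf V)$ determine it.

**Definition 2.1** (Selection diagram). A selection diagram $G$ is an acyclic graph on $\mathbf V\cup\{S\}$ with directed and bidirected edges. Bidirected edges represent latent confounders. The selection variable $S$ has only outgoing directed edges, and the mechanisms of its children $Ch(S)$ may change between environments.

The target is $Y\in\mathbf V$. Parents, ancestors and neighbors are taken within $\mathbf V$, and a vertex is its own ancestor. We write $G_{\mathbf K}$ for an induced subgraph. An overline on a set removes the edges with an arrowhead at it, and an underline removes its outgoing directed edges. A *c-component* is a connected component of the bidirected edges.

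Let $n=|\mathbf V|$, let $m$ be the number of vertices plus edges, and let $d$ be the number of neighbors of $Y$. The *degree* of a vertex counts all incident edges of both kinds. Running times refer to a random-access machine with adjacency lists.

**Definition 2.2** (Graph surgery estimator [13]). Let $\mathbf Q,\mathbf W\subseteq\mathbf V\setminus\{Y\}$ be disjoint. The query $P(Y\mid do(\mathbf Q),\mathbf W)$ is a graph surgery estimator if it is identifiable, $(Y\perp\!\!\!\perp S\mid\mathbf W)_{G_{\overline{\mathbf Q}}}$ holds, and it differs from $P(Y)$.

Since the input is a graph, "differs" means in some compatible model. Our proofs hold whether or not the d-separation also conditions on $\mathbf Q$. *Finding* an estimator means returning $(\mathbf Q,\mathbf W)$. Fitting it to data is a separate task.

**Definition 2.3** (Ancestral confounded set). Let $\mathbf R\subseteq\mathbf V$ be nonempty, with $G_{\mathbf R}$ a single c-component. A set $\mathbf K$ with $\mathbf R\subseteq\mathbf K\subseteq\mathbf V$ is an ancestral confounded set (ACS) for $\mathbf R$ if $G_{\mathbf K}$ is a single c-component and every vertex of $\mathbf K\setminus\mathbf R$ has a child in $\mathbf K$.

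By acyclicity, every vertex of an ACS has a directed path to $\mathbf R$ inside the ACS. A union of ACSs is an ACS, so there is a largest one, the *MACS* $T_{\mathbf R}$. The definition gives

$$T_{T_{\mathbf R}}=T_{\mathbf R},\qquad \mathbf R\subseteq\mathbf R'\ \Longrightarrow\ T_{\mathbf R}\subseteq T_{\mathbf R'}.\tag{1}$$

Indeed, an ACS for $T_{\mathbf R}$ is one for $\mathbf R$, and $T_{\mathbf R}\cup\mathbf R'$ is an ACS for $\mathbf R'$.

For instance, take $A\to B\to X\to H$ with $X\leftrightarrow A\leftrightarrow H$. An ACS for $H$ cannot contain $B$, which has no confounder. It therefore cannot contain $A$, and hence cannot contain $X$. So $T_H=\{H\}$. Adding $A\leftrightarrow B$ puts all four vertices in $T_H$.

We use two known results.

**Fact 2.4** ([18]; see [17, Proposition 1]). *Let $\mathbf D$ be the set of ancestors of $\mathbf Y$ in $G_{\mathbf V\setminus\mathbf X}$. Then $P(\mathbf Y\mid do(\mathbf X))$ is identifiable if and only if $T_{\mathbf C}=\mathbf C$ for every c-component $\mathbf C$ of $G_{\mathbf D}$.*

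**Fact 2.5** ([18]; see [12] for positive models). *Let $\mathbf W'$ consist of the $w\in\mathbf W$ that are d-connected to $Y$ given $\mathbf Q\cup\mathbf W\setminus\{w\}$ in $(G_{\mathbf V})_{\overline{\mathbf Q}\,\underline w}$. Put $\mathbf Q'=\mathbf Q\cup(\mathbf W\setminus\mathbf W')$. Then $P(Y\mid do(\mathbf Q),\mathbf W)=P(Y\mid do(\mathbf Q'),\mathbf W')$, and this query is identifiable if and only if $P(Y,\mathbf W'\mid do(\mathbf Q'))$ is.*

## 3 FINDING A GRAPH SURGERY ESTIMATOR IN NEAR-QUADRATIC TIME

We first characterize existence and then give the algorithm. All proofs are in Appendix A.

### 3.1 A CRITERION FOR EXISTENCE

**Definition 3.1** (Safe set). A set $\mathbf R$ as in Definition 2.3 is *safe* if $T_{\mathbf R}\cap Ch(S)=\emptyset$.

**Theorem 3.2.** *A graph surgery estimator exists if and only if $\{Y\}$ is safe and at least one of the following holds:*

- *(a) $Y$ has a parent;*
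- *(b) $\{H\}$ is safe for some child $H$ of $Y$;*
- *(c) $\{Y,Z\}$ is safe for some $Z$ with $Y\leftrightarrow Z$.*

*According to the first case that applies, let $\mathbf T$ be $T_Y$, $T_H\cup\{Y\}$ or $T_{\{Y,Z\}}$. Then $P(Y\mid do(\mathbf V\setminus\mathbf T),\mathbf T\setminus\{Y\})$ is such an estimator.*

The three cases correspond to the three stages of ID4IP. We prove the criterion independently because two steps of [13] need repair as printed.

First, safe children cannot always be combined. Take $H_1\leftarrow Y\to H_2$, $S\to X\to H_1$ and $X\leftrightarrow H_2\leftrightarrow H_1$. Each child is safe, but $X\in T_{\{H_1,H_2\}}$. So $P(Y\mid do(X),H_1,H_2)$ is unidentifiable, contrary to [13, Theorem 3.8].

Second, a bidirected neighbor cannot be skipped merely because it lies in the MACS of a child. Let $H$ have parents $Y$ and $Z$, and add $S\to H$ and $Y\leftrightarrow Z\leftrightarrow H$. Line 10 of ID4IP skips $Z$, so the algorithm considers only $P(Y)$. Yet $P(Y\mid Z)$ is a graph surgery estimator.

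### 3.2 ALGORITHM DETAILS

Algorithm 1 computes a MACS without rescanning the graph. It maintains child counts and a dynamic connectivity structure for the bidirected edges.

> **Algorithm 1: Peel$(G,\mathbf R)$**
> 1. Set $\mathbf K=\mathbf V$ and fix $r\in\mathbf R$.
> 2. Mark every vertex outside $\mathbf R$ that has no child or no bidirected path to $r$.
> 3. While $\mathbf K$ contains a marked vertex $v$, delete $v$ and its edges. Apply the test of line 2, in $G_{\mathbf K}$, to each former neighbor of $v$.
> 4. Return $\mathbf K$.

**Theorem 3.3.** *Algorithm 1 computes $T_{\mathbf R}$ in deterministic time $O(m\log^2m)$. Hence one can find a graph surgery estimator, or report that none exists, in time $O((d+1)m\log^2m)$. Identifiability of $P(\mathbf Y\mid do(\mathbf X))$ can be decided in time $O(nm\log^2m)$.*

## 4 COMPLEXITY ANALYSIS

The algorithm starts afresh for each neighbor of $Y$, and it deletes vertices one after another. This section gives barriers to removing either feature.

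### 4.1 RELATIONSHIP WITH BOOLEAN CIRCUITS

Let $C(x,z)$ be a monotone circuit. Its AND gates have two arguments and its OR gates have one or two. We call the inputs $x$ *private* and the inputs $z$ *shared*. Fix a value of $z$ and values $a^1,\dots,a^d$ of $x$.

**Definition 4.1** (Circuit diagram). The vertices are the inputs and gates of $C$, the vertices $S,X,Y,H_1,\dots,H_d$, and *anchors* $A_1,\dots,A_t$. For all $i\le d$ and $j<t$, include

$$S\to X,\quad X\to H_i,\quad A_1\to X,\quad A_1\leftrightarrow H_i,\quad A_{j+1}\to A_j,\quad A_{j+1}\leftrightarrow A_j.$$

Add the edges in the table. Each mention of an anchor, for each node, uses a fresh anchor.

| Node of $C$ | Directed edges | Bidirected edges |
|---|---|---|
| private input $u$ | $u\to$ anchor | $u\leftrightarrow H_i$ whenever $a^i_u=1$ |
| shared input $u$ | $u\to$ anchor | $u\leftrightarrow$ anchor, present iff $z_u=1$ |
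| OR gate $g$ | $g\to$ each argument | $g\leftrightarrow$ anchor |
| AND gate $g=f\wedge h$ | $g\to f$ | $g\leftrightarrow h$ |

Join $X$ to the output node by a bidirected edge. Adding all edges $Y\to H_i$ gives the diagram $\Gamma$. Adding all edges $H_i\to Y$ instead gives $\Gamma'$.

Both diagrams are acyclic. Their size is $O(|C|+d+\sum_i\|a^i\|_1)$, where $|C|$ counts inputs and gates.

To stay in a MACS, a vertex needs both a child and a bidirected route to the root. This is an AND. Any one child will do, which is an OR. The anchors supply whichever requirement a node does not use for computation.

**Theorem 4.2** (Circuit simulation). *In both diagrams, $X\in T_{H_i}$ if $C(a^i,z)=1$, and $T_{H_i}=\{H_i\}$ otherwise. Consequently:*

1. *$\Gamma$ has a graph surgery estimator if and only if $C(a^i,z)=0$ for some $i$.*
2. *$P(Y\mid do(X))$ is identifiable in $\Gamma'$ if and only if $C(a^i,z)=0$ for every $i$.*

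The diagram stores the circuit once, but its answer depends on $d$ evaluations. This is the source of the quadratic barrier.

### 4.2 SEQUENTIAL TIME

Circuit-SAT asks whether a Boolean circuit with $k$ inputs and size $s\ge k$ accepts some input. Negations are allowed and depth is unrestricted.

**Theorem 4.3** (Quadratic barrier). *Consider deciding whether a graph surgery estimator exists, on diagrams with $|Ch(S)|=1$.*

1. *Fix $0<\varepsilon\le\alpha\le1$. If time $O(m^{1+\alpha-\varepsilon})$ suffices when $d\le m^\alpha$, then Circuit-SAT is solvable in time $2^{(1-\varepsilon/2)k}\operatorname{poly}(s)$. In particular, SETH is false.*
2. *If deterministic time $m^2/(\log m)^{\omega(1)}$ suffices, then $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.*

*Statement 1 with $\alpha=1$ and statement 2 also hold for deciding identifiability of $P(Y\mid do(X))$, where $X$ and $Y$ are single variables.*

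Thus, unless Circuit-SAT has such a speedup, the optimal exponent of $m$ is exactly two for both problems. In particular, the linear running times known for adjustment and front-door sets cannot then extend to any complete identification method.

In $\Gamma$ the target has no parent, as in our diagnosis example. If it has one, Theorem 3.2 needs only one MACS, so a first estimator can be found in near-linear time.

### 4.3 PARALLEL TIME

**Theorem 4.4** ($\mathsf P$-completeness). *Deciding whether a graph surgery estimator exists is $\mathsf P$-complete under logarithmic-space reductions. This holds even when $d=|Ch(S)|=1$, the maximum degree is at most five, and the bidirected edges form a forest. Deciding identifiability of $P(Y\mid do(X))$ is $\mathsf P$-complete under the same restrictions.*

Unless $\mathsf{NC}=\mathsf P$, neither problem can be solved in polylogarithmic time with polynomially many processors. Unless $\mathsf{NL}=\mathsf P$, neither has a logarithmic-space reduction to reachability. The next result shows where the hardness of the existence problem stops.

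**Theorem 4.5.** *(1) On diagrams of maximum degree at most four, existence of a graph surgery estimator is decidable in deterministic logarithmic space. (2) On arbitrary diagrams, existence of one with $\mathbf Q=\emptyset$ is in $\mathsf{NL}$.*

### 4.4 UNCONDITIONAL BOUNDS FOR MONOTONE PROCEDURES

Fix a diagram $G$ with no bidirected edge at $Y$. Let $\mathrm{Fail}_G$ take one bit for each bidirected edge, saying whether that confounder is present. It returns 1 if the resulting diagram has no graph surgery estimator. Adding confounders only enlarges each MACS, so this function is monotone by Theorem 3.2.

**Theorem 4.6.** *For monotone circuits of fan-in two, each of the following holds for an infinite family of diagrams $G$.*

1. *Computing $\mathrm{Fail}_G$ requires size $\Omega(m^2/\log^4m)$.*
2. *Computing $\mathrm{Fail}_G$ requires depth $\Omega(m/\log^4m)$, regardless of size. Here $d=1$ and the maximum degree is at most five.*

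To interpret the depth bound, consider a straight-line procedure that starts from fixed vertex sets. It forms new sets by pairwise unions, pairwise intersections, and taking ancestors or c-components in induced subgraphs. It answers by a membership test. Repeated squaring implements each operation in monotone depth $O(\log^2n)$. Any such procedure therefore needs $\Omega(n/\log^6n)$ successive stages, however many operations it runs in parallel. The MACS routine of [13, 19] has this form and uses $O(n)$ stages, so it is optimal in this class up to logarithmic factors.

## 5 CONCLUSION

The graphical search for one invariant predictor can be reduced from cubic to near-quadratic time. Any further polynomial saving would speed up satisfiability for general circuits, and an $\mathsf{NC}$ algorithm would parallelize all of $\mathsf P$. Both barriers also apply to identifying a single causal effect. For unrestricted algorithms the lower bounds are conditional, and the unconditional ones concern monotone computation only. Our hard graphs are sparse but need not be planar, and we leave the parallel complexity of the planar case open.

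## A PROOFS OF THEOREMS

We use the standard fact that d-connection can be witnessed by an *active walk*. This is a walk whose colliders are ancestors of the conditioning set and whose other interior vertices lie outside that set.

### A.1 PROOF OF THEOREM 3.2

*Sufficiency.* In each case $\mathbf T$ avoids $Ch(S)$. Intervening on $\mathbf V\setminus\mathbf T$ therefore isolates $S$.

In cases (a) and (c), $G_{\mathbf T}$ is one c-component, and it is its own MACS by (1). In case (b), $Y$ has no parent, so $T_Y=\{Y\}$. If $Y\notin T_H$, then no bidirected edge joins $Y$ to $T_H$, since otherwise $T_H\cup\{Y\}$ would be a larger ACS for $H$. The c-components are thus $T_H$ and possibly $\{Y\}$, and each is its own MACS. By Fact 2.4, $P(\mathbf T\mid do(\mathbf V\setminus\mathbf T))$ is identifiable in every case. So is its conditional.

Let $N$ be the parent, child or bidirected neighbor in the case that applies. Make $Y$ and $N$ fair bits that agree with probability $3/4$, using the edge between them. Make all other variables independent fair bits. In this model the query equals $P(Y\mid N)\ne P(Y)$.

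*Necessity.* Let $P(Y\mid do(\mathbf Q),\mathbf W)$ be a graph surgery estimator. Vertices of $\mathbf Q$ have no incoming arrowheads in $G_{\overline{\mathbf Q}}$, so $\mathbf Q\cup\mathbf W$ also d-separates $S$ from $Y$ there. Take $\mathbf Q',\mathbf W'$ from Fact 2.5. Let $\mathbf D$ be the set of ancestors of $\{Y\}\cup\mathbf W'$ in $G_{\mathbf V\setminus\mathbf Q'}$.

Suppose that $\mathbf D$ meets $Ch(S)$. Then a directed path avoiding $\mathbf Q'$ leads from $S$ to $\{Y\}\cup\mathbf W'$. Stop at its first vertex $w$ in that set, so that its interior avoids $\mathbf Q\cup\mathbf W$. If $w=Y$, the path is active. Otherwise append the path from $w$ to $Y$ that witnesses $w\in\mathbf W'$. That path has an arrowhead at $w$, so $w$ becomes a conditioned collider and the combined walk is active. Both cases contradict the d-separation.

Hence $\mathbf D\cap Ch(S)=\emptyset$. By Facts 2.4 and 2.5, every c-component of $G_{\mathbf D}$ is its own MACS, and so it is safe. By (1), $\{Y\}$ is safe. For the same reason, a child of $Y$ in $\mathbf D$ gives (b), and a bidirected neighbor in $\mathbf D$ gives (c).

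If (a), (b) and (c) all fail, then $Y$ has no parent and no neighbor in $\mathbf D$. Under $do(\mathbf Q')$, the variables $Y$ and $\mathbf D\setminus\{Y\}$ depend on disjoint sets of exogenous variables, and $Y$ has law $P(Y)$. The query then equals $P(Y)$ in every model, a contradiction. ∎

### A.2 PROOF OF THEOREM 3.3

As long as $T_{\mathbf R}\subseteq\mathbf K$, no vertex of $T_{\mathbf R}$ can be marked. So this inclusion holds throughout.

At termination, every vertex of $\mathbf K\setminus\mathbf R$ has a child in $\mathbf K$, because it was tested initially and whenever it lost a child. Suppose that $G_{\mathbf K}$ has a c-component $\mathbf L$ not containing $r$. If no deleted vertex was a bidirected neighbor of $\mathbf L$, then $\mathbf L$ was marked in line 2. Otherwise a vertex of $\mathbf L$ was marked when the last such neighbor was deleted. Both cases contradict termination. Thus $\mathbf K$ is an ACS, and it equals $T_{\mathbf R}$.

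The algorithm makes $O(m)$ counter updates, edge updates and connectivity queries. The deterministic structure of [9] supports edge insertions, deletions and connectivity queries in amortized time $O(\log^2m)$ each. Theorem 3.2 requires at most $2d+1$ MACS computations, and Fact 2.4 requires at most $n$. ∎

### A.3 PROOF OF THEOREM 4.2

Fix $i$, and evaluate the nodes of $C$ at $(a^i,z)$. No ACS for $H_i$ contains $Y$, which has no bidirected edge. None contains another $H_j$, which is not an ancestor of $H_i$. Order the remaining vertices of $\mathbf V$ as follows: $H_i$, then $A_1,\dots,A_t$, then the nodes of $C$ with arguments before their gates, then $X$.

Each of these vertices has at most one earlier bidirected neighbor, which we call its *support*. Consider a simple bidirected path among them from $v\ne H_i$ to $H_i$. Its latest vertex cannot be interior, since it would have two earlier neighbors. So the latest vertex is $v$, and the first step goes to the support of $v$. Conversely, following supports always moves earlier in the order. Therefore a set $\mathbf K\ni H_i$ of these vertices is an ACS for $H_i$ exactly when

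$$\text{every }v\in\mathbf K\setminus\{H_i\}\text{ has a support in }\mathbf K\text{ and a child in }\mathbf K.\tag{2}$$

By induction along the order, every circuit node in such a set is true:

- An input has a support only if it is true.
- An OR gate in $\mathbf K$ has a child in $\mathbf K$, which is one of its arguments.
- An AND gate in $\mathbf K$ has its only child and its support in $\mathbf K$, and these are its two arguments.

The support of $X$ is the output node. If the output is false, then $X\notin T_{H_i}$. The only other possible parent of $H_i$ is $Y$, so $T_{H_i}=\{H_i\}$. If the output is true, then $H_i$, $X$, all anchors and all true nodes together satisfy (2). Hence $X\in T_{H_i}$.

In $\Gamma$, the target has no parent or bidirected neighbor, and $Ch(S)=\{X\}$. So $\{Y\}$ is safe, and statement 1 follows from Theorem 3.2(b).

In $\Gamma'$, the ancestors of $Y$ after deleting $X$ are $Y,H_1,\dots,H_d$. They induce singleton c-components, and $T_Y=\{Y\}$. Statement 2 follows from Fact 2.4. ∎

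### A.4 PROOF OF THEOREM 4.3

Let $F$ be a circuit with $k$ inputs and size $s$. Put $k_2=\lceil k/(1+\alpha)\rceil$ and $k_1=k-k_2\le\alpha k_2$. Write the input of $F$ as $(a,b)\in\{0,1\}^{k_1}\times\{0,1\}^{k_2}$.

By De Morgan's laws, every gate of $F$ and its negation can be computed from the input literals by a monotone circuit of total size $O(s)$. Take one copy for each $b$, and supply the literals of $b$ as shared inputs with fixed values. Combining the copies gives a monotone circuit of size $O(s2^{k_2})$ with

$$C\big((a,\bar a),z\big)=\bigwedge_{b}\neg F(a,b).$$

Build $\Gamma$ with the $d=2^{k_1}$ private vectors $(a,\bar a)$. Then

$$2^{k_2}\le m=O(s2^{k_2}),\qquad d\le m^\alpha,$$

and the construction takes time $2^{k_2}\operatorname{poly}(s)$. By Theorem 4.2, an estimator exists exactly when $F$ is satisfiable. The algorithm assumed in statement 1 decides this in time

$$2^{k_2(1+\alpha-\varepsilon)}\operatorname{poly}(s)\le 2^{(1-\varepsilon/2)k}\operatorname{poly}(s).$$

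This bound also covers the construction, because $\varepsilon\le\alpha$. SETH asserts that no fixed saving in the exponent is possible for CNF formulas of every constant width, so it would be false.

For statement 2, take $\alpha=1$. Since $\log_2m\ge k/2$, we solve Circuit-SAT in deterministic time $2^k\operatorname{poly}(s)/k^{\omega(1)}$. Williams [26] proved that such an algorithm for circuits of every polynomial size implies $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$.

For identifiability, let $C$ compute $\bigvee_bF(a,b)$ instead, and build $\Gamma'$. The effect is unidentifiable exactly when $F$ is satisfiable, and the size bounds are unchanged. ∎

### A.5 PROOF OF THEOREM 4.4

Both problems are in $\mathsf P$ by Theorem 3.3. Evaluating a monotone circuit is $\mathsf P$-complete under logarithmic-space reductions [7], and so is the complementary problem.

Given $C$ and $z$, route the uses of each node through a chain of one-argument OR gates, with one gate per use. Being the output counts as a use. This takes logarithmic space, increases the size by a constant factor, and leaves every node with at most two uses.

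Apply Definition 4.1 with $d=1$ and all inputs shared, which also takes logarithmic space. By Theorem 4.2, each of the two questions has answer yes exactly when $C(z)=0$.

Every vertex has at most one support, so the bidirected edges form a forest. An anchor has at most four chain edges, counting those from $A_1$ to $X$ and $H_1$, and at most one further edge. An OR gate has at most three edges from its row of the table and two from its uses. Inputs, AND gates and $X$ have degree at most four. Finally, $H_1$ has degree three, and $S$ and $Y$ have degree one. ∎

### A.6 PROOF OF THEOREM 4.5

*(1)* By Theorem 3.2, it suffices to test safety of sets $\mathbf R$ with $|\mathbf R|\le2$. An ACS $\mathbf K$ for such a set contains at least $|\mathbf K|-1$ bidirected edges and at least $|\mathbf K|-2$ directed edges. These contribute at least $4|\mathbf K|-6$ to the degree sum of $\mathbf K$, which is at most $4|\mathbf K|$. So at most six edges leave $\mathbf K$.

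Fix $r\in\mathbf R$. It follows that every ACS is the connected component of $r$, ignoring edge types and directions, after deleting at most six edges of $G_{\mathbf V}$. Enumerate these edge sets. For each, test whether the component is an ACS for $\mathbf R$ in $G$ and meets $Ch(S)$.

Membership in the component and its bidirected connectivity are undirected reachability problems, which are solvable in logarithmic space [16]. The remaining conditions require only membership tests. A constant number of nested logarithmic-space computations uses logarithmic space.

*(2)* Call a neighbor $N$ of $Y$ *obstructed* if there is a path from $S$ to $Y$ whose interior vertices are all colliders and ancestors of $\{Y,N\}$. We show that an estimator with $\mathbf Q=\emptyset$ exists exactly when some neighbor is unobstructed.

Suppose that $N$ is unobstructed, and put $\mathbf W=An(\{Y,N\})\setminus\{Y\}$. Every interior vertex of a path from $S$ to $Y$ that is active given $\mathbf W$ is an ancestor of $\mathbf W\cup\{Y\}$. It therefore lies in $\mathbf W$ and must be a collider. So there is no active path. The model in A.1 shows that $P(Y\mid\mathbf W)\ne P(Y)$.

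Conversely, let $P(Y\mid\mathbf W)$ be an estimator. Then $An(\mathbf W\cup\{Y\})$ contains a neighbor $N$ of $Y$, since otherwise $Y$ and $\mathbf W$ are independent in every model. Suppose that a path obstructs $N$. If all its colliders are ancestors of $\mathbf W$, it is active. Otherwise follow it from $S$ to the first collider that is not. This collider has a directed path to $Y$ avoiding $\mathbf W$, and continuing along it gives an active walk. Both cases contradict the d-separation.

Obstruction is in $\mathsf{NL}$: guess the path vertex by vertex, with a directed path to certify each ancestor relation. Since $\mathsf{NL}$ is closed under complement [10], the existence of an unobstructed neighbor is in $\mathsf{NL}$. ∎

### A.7 PROOF OF THEOREM 4.6

Let $G$ be the diagram $\Gamma$ with all shared-input edges present. In $\mathrm{Fail}_G$, fix the bits of all other bidirected edges to 1. By Theorem 4.2, the remaining function is

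$$\bigwedge_{i=1}^dC(a^i,z).\tag{3}$$

Fixing inputs increases neither size nor depth, so it suffices to make (3) hard.

**Size.** Use private inputs $x_p$ for $p\in[N]$ and shared inputs $z_{pq}$ for unordered pairs. Define

$$g_r=x_r\vee\bigvee_{p\ne r}(x_p\wedge z_{pr}),\qquad 
C=\Big[\bigvee_{p<q}(x_p\wedge x_q\wedge z_{pq})\Big]\vee\Big[\bigwedge_{r<t}(g_r\vee g_t\vee z_{rt})\Big].$$

Let the $a^i$ be the indicator vectors of the two-element subsets of $[N]$. Then $m=\Theta(N^2)$. At the vector for $\{p,q\}$, the circuit is 0 exactly when $\{p,q\}$ extends to a four-element set on whose six pairs $z$ vanishes.

Thus (3) is the Boolean dual of the 4-clique function. Exchanging AND and OR shows that dual functions have the same monotone complexity. Detecting a 4-clique on $N$ vertices requires monotone size $\Omega(N^4/\log^4N)$ [3]. This proves statement 1.

**Depth.** We use the lifted pebbling functions of [5] and the rank method of [15]. The argument is a direct form of the one in [5], included to make the parameters explicit.

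In the pebble game on a DAG, a pebble may be placed on a vertex whose predecessors all carry pebbles, and may be removed at any time. By [14], for infinitely many $N$ there is an $N$-vertex DAG of in-degree at most two with a vertex $t$ that cannot be reached using at most $p$ pebbles, where $p=\Omega(N/\log N)$. Put $q=\lceil20N/p\rceil=O(\log N)$.

For each vertex $v$, and each assignment $\sigma$ of values in $[q]$ to $v$ and its predecessors, introduce a variable $z_{v,\sigma}$. Also introduce $z_{*,c}$ for $c\in[q]$. Define

$$g_{v,c}=\bigvee_{\sigma:\,\sigma_v=c}\Big(z_{v,\sigma}\wedge\bigwedge_{u\to v}g_{u,\sigma_u}\Big),\qquad 
f=\bigvee_c(z_{*,c}\wedge g_{t,c}).$$

This circuit has size $O(Nq^3)$. As in A.5, it gives a diagram of maximum degree at most five with $d=1$ and $N\le m=O(N\log^3N)$, for which (3) equals $f$. Since $p=\Omega(m/\log^4m)$, it suffices to show that every monotone formula for $f$ has at least $2^p$ leaves.

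For $x\in[q]^N$, set to 1 exactly $z_{*,x_t}$ and the variables $z_{v,\sigma}$ with $\sigma$ consistent with $x$. By induction every $g_{v,x_v}$ is 1, so $f$ accepts.

For $y\in[q]^N$, set to 0 exactly the following variables:

- $z_{*,c}$ with $c\ne y_t$;
- $z_{v,\sigma}$ with $\sigma_v=y_v$ and $\sigma_u\ne y_u$ for every predecessor $u$ of $v$.

By induction every $g_{v,y_v}$ is 0, so $f$ rejects.

The *rectangle* of a variable is the set of pairs $(x,y)$ for which that variable is 1 in the first assignment and 0 in the second. A monotone formula with $L$ leaves partitions all pairs into at most $L$ product sets, each inside the rectangle of a variable. To see this, descend the formula, splitting the $x$'s at each OR according to an accepting argument and the $y$'s at each AND according to a rejecting one. Hence any real matrix indexed by the pairs has rank at most $L$ times its largest rank on a variable's rectangle.

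Let $\mathcal U$ be the family of vertex sets reachable from $\emptyset$ by repeatedly adding or removing a vertex whose predecessors are all present, never exceeding size $p$. These are legal pebbling moves, so no member of $\mathcal U$ contains $t$. Let $M_U[x,y]$ be 1 if $x$ and $y$ agree outside $U$, and 0 otherwise. Put

$$M=\sum_{U\in\mathcal U}(-1)^{|U|}M_U.$$

The matrix $M_U$ is a tensor product of all-ones matrices on $U$ and identity matrices elsewhere, so it has rank $q^{N-|U|}$. For $U\ne\emptyset$ it vanishes on $(\mathbf 1^\perp)^{\otimes N}$. Thus $M$ acts as the identity on this space, and $\operatorname{rank}M\ge(q-1)^N$.

On the rectangle of $z_{*,c}$ we have $x_t\ne y_t$, so every term of $M$ vanishes.

On the rectangle of $z_{v,\sigma}$, the vectors agree at $v$ and differ at each predecessor of $v$. Only sets $U$ containing all these predecessors contribute. Among them, the terms for $U\not\ni v$ and $U\cup\{v\}$ cancel whenever both belong to $\mathcal U$. By the definition of $\mathcal U$, an unpaired set has size exactly $p$. So the rank on this rectangle is at most $\binom Npq^{N-p}$.

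Combining the bounds,

$$L\ \ge\ \frac{(q-1)^N}{\binom Np q^{N-p}}\ \ge\ e^{-2N/q}\Big(\frac{qp}{eN}\Big)^p\ \ge\ e^{-p/10}\Big(\frac{20}{e}\Big)^p\ \ge\ 2^p.$$

A circuit of depth $h$ unfolds into a formula with at most $2^h$ leaves. Hence $h\ge p$, which proves statement 2. ∎
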